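# Matched Staleness: Pipelined GCN Training Avoids Strict Saddles If and Only If Features and Gradients Are Equally Stale

Claude

*Autonomous unpublished manuscript*

## Abstract

PipeGCN hides the communication cost of distributed Graph Convolutional Network (GCN) training by using stale boundary features and stale feature gradients, and it allows either stream to be smoothed on its own. Its convergence guarantee concerns only the gradient norm. We ask whether staleness can change the *kind* of stationary point that training reaches, and find that the answer depends only on whether the two streams are treated alike. If both pass through the same temporal filter, training with arbitrarily small perturbations almost surely does not converge to a strict saddle. This holds at every learning rate and every delay, for gradient descent, momentum and Adam. If they pass through two different averaging filters, however close, then some GCN with squared loss converges to a local *maximum* from an open set of initial weights. In particular, PipeGCN is safe with no smoothing and with equal smoothing of both streams, but one-sided smoothing can fail on a two-layer network with three weights.

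## 1 Introduction

Partition-parallel training of a GCN exchanges boundary features in every forward pass and their gradients in every backward pass. PipeGCN (Wan et al., 2022) overlaps these exchanges with computation by consuming each message one iteration late. To reduce the resulting error, it can apply a moving average to the features (PipeGCN-F), to the gradients (PipeGCN-G), or to both (PipeGCN-GF).

Existing analyses treat the two kinds of staleness as errors to be bounded and added. From that viewpoint, making one stream fresher can only help. However, staleness error vanishes at a stationary point and acts as feedback nearby. It may therefore stabilize a point that ordinary training would leave, and a bound on the gradient norm cannot detect this.

In this work, we determine which ways of aging the two streams can do so. Our contributions are as follows:

- We show that matched filters make the linearized pipeline *reciprocal*: its transfer matrix is symmetric. Each negative Hessian eigenvalue then yields an unstable mode, whatever the learning rate.
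- We deduce that matched pipelines almost surely avoid strict saddles, *with no restriction on learning rate, delay, depth or partition*.
- We prove the converse for *every* pair of distinct averaging filters. The counterexamples are GCNs with the standard normalized adjacency matrix, squared loss, and an activation such as SiLU or GELU.
- We give an explicit two-layer counterexample for any two distinct smoothing decay rates, which covers PipeGCN-F and PipeGCN-G.

## 2 Background and Related Works

**GCNs with Stale Features/Feature Gradients.** Chen et al. (2018) analyze training with historical features. Wan et al. (2022) handle stale features and stale feature gradients together and obtain an $\mathcal O(T^{-2/3})$ rate. Later systems synchronize periodically (Chai et al., 2022) or predict the missing features (Bai et al., 2023; Yu et al., 2026). These guarantees concern approximation error and first-order stationarity. For layer pipelines, Yang et al. (2021) show on a quadratic model that unequal forward and backward *weight* delays can destabilize a minimum. We study the opposite failure, in which a saddle becomes stable.

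**Saddle Avoidance.** A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. Lee et al. (2019) prove almost sure avoidance for many first-order methods. Muşat and Boumal (2026) and Qiu et al. (2026) extend the theory to non-autonomous and stochastic iterations. With delays, Wang et al. (2019) and Bornstein et al. (2022) give quantitative escape results, but they restrict the learning rate in terms of the delay. Their delayed gradients are also true gradients at some weight vector, which PipeGCN's need not be. Our guarantee is qualitative and needs no such restriction. We borrow the device of coupling two perturbed runs from Jin et al. (2017).

**Delayed Feedback and Adjoint Iterations.** Staleness error resembles the delayed feedback that Pyragas (1992) introduced to stabilize unstable states. Such feedback cannot remove an *odd* number of real unstable modes (Nakajima, 1997). De Wolff and Schneider (2021) remove the parity condition for gains that commute with the linearization. We need neither parity nor commutation.

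The closest antecedent of our symmetry identity is in one-shot design optimization. Griewank (2006) runs a state iteration and its adjoint in lockstep, expresses the characteristic equation through a symmetric projected Hessian, and uses it to study real eigenvalues. Lemma A.3 is an analogue for layered networks with arbitrary filters. To our knowledge, the resulting avoidance theorem and its converse are new.

## 3 The Matched Staleness Principle

**Overview.** We first describe the pipelines through a pair of filters. We then state the guarantee for matched filters and its failure for mismatched ones. Formal statements and proofs are in Appendices A and B.

### 3.1 Pipelined Training with Filters

An $L$-layer GCN computes $H^{(\ell)}=\sigma(PH^{(\ell-1)}W^{(\ell)})$ from $H^{(0)}=X$. Its weights form a vector $\theta$, and its loss is $\mathcal L(\theta)=\mathrm{Loss}(H^{(L)})$. At iteration $t\ge0$, a pipeline computes

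$$
\begin{aligned}
A_t^{(\ell)}&=\sum_{k\ge0}F_k^{(\ell)}H_{t-k}^{(\ell-1)}, & Z_t^{(\ell)}&=A_t^{(\ell)}W_t^{(\ell)}, & H_t^{(\ell)}&=\sigma(Z_t^{(\ell)}),\\
J_t^{(L)}&=\nabla\mathrm{Loss}(H_t^{(L)}), & M_t^{(\ell)}&=J_t^{(\ell)}\circ\sigma'(Z_t^{(\ell)}), & D_t^{(\ell)}&=M_t^{(\ell)}W_t^{(\ell)\top},\\
J_t^{(\ell-1)}&=\sum_{k\ge0}B_k^{(\ell)\top}D_{t-k}^{(\ell)}, & G_t^{(\ell)}&=A_t^{(\ell)\top}M_t^{(\ell)},
\end{aligned}\tag{1}
$$

where $\sum_kF_k^{(\ell)}=\sum_kB_k^{(\ell)}=P$ and $\circ$ is the entrywise product. All signals are zero at negative times, as in PipeGCN's cold start. The pipeline is **matched** if $F_k^{(\ell)}=B_k^{(\ell)}$ for all $k$ and $\ell$. Different edges and layers of a matched pipeline may have different delays.

Write $F^{(\ell)}(z)=\sum_kF_k^{(\ell)}z^{-k}$, and likewise $B^{(\ell)}(z)$. Split $P=P_{in}+P_{bd}$ into intra-partition and inter-partition parts. The main case is

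$$F^{(\ell)}(z)=P_{in}+f(z)P_{bd},\qquad B^{(\ell)}(z)=P_{in}+g(z)P_{bd},\tag{2}$$

where $f$ and $g$ are **averaging filters**: series $\sum_kf_kz^{-k}$ whose coefficients are nonnegative, sum to one, and decay geometrically. A one-step delay is $z^{-1}$. Adding a moving average with decay rate $\gamma\in[0,1)$ gives $E_\gamma(z)=(1-\gamma)/(z-\gamma)$.

The weights are updated by

$$\theta_{t+1}=\theta_t-U_t+\xi_t,\qquad V_t=\beta_1V_{t-1}+(1-\beta_1)G_t,\tag{3}$$

where $\xi_t$ is a perturbation and $\beta_1\in[0,1)$. For gradient descent ($\beta_1=0$) and momentum, $U_t=\eta V_t$, and we set $\alpha=\eta$. For Adam (Kingma and Ba, 2015), with $\beta_2\in[0,1)$ and $\epsilon_0>0$,

$$U_t=\eta\,\frac{V_t/(1-\beta_1^{t+1})}{S_t/(1-\beta_2^{t+1})^{1/2}+\epsilon_0},\qquad S_t=\big(\beta_2S_{t-1}^2+(1-\beta_2)G_t^2\big)^{1/2},$$

and we set $\alpha=\eta/\epsilon_0$. Adam's local learning rate $\alpha$ is typically huge, so a small-step analysis would not cover it.

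### 3.2 The Guarantee for Matched Staleness

**Theorem 3.1 (Avoidance, informal version).** *A matched pipeline with independent, arbitrarily small, continuously distributed perturbations converges to a strict saddle with probability zero. This holds for every learning rate and every initial point.*

Near a critical point, the map from weight changes to gradient changes has a transfer matrix $\mathcal H(z)$, and $\mathcal H(1)$ is the Hessian. The modes $z^t$ of training are the zeros of $\det\Delta(z)$, where

$$\Delta(z)=(z-1)I+q(z)\mathcal H(z),\qquad q(z)=\frac{\alpha(1-\beta_1)z}{z-\beta_1}.\tag{4}$$

Matching makes $\Delta(z)$ symmetric. At a strict saddle it has a negative eigenvalue for $z=1$ and is positive definite for large real $z$. It must therefore be singular at some $z>1$.

Some perturbation is natural at this generality. With a large learning rate, even ordinary gradient descent can send an open set onto a saddle in one step.

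### 3.3 The Failure of Mismatched Staleness

**Theorem 3.2 (Trapping, informal version).** *For any averaging filters $f\ne g$, any of the optimizers above and any learning rate, there is a GCN whose training converges to a local maximum from an open set of initial weights. The limit is a strict saddle, and small geometrically decaying perturbations do not prevent this.*

**Corollary 3.3.** *The averaging filters $(f,g)$ give the guarantee of Theorem 3.1 on all GCNs if and only if $f=g$.*

The proof rests on the following object. A **trap** for $(f,g)$ is a real $2\times2$ matrix polynomial $\mathcal K(x,y)$ such that

1. $\mathcal K(y,x)=\mathcal K(x,y)^\top$;
2. $\mathcal K(1,1)$ is negative definite;
3. $(z-1)I+q(z)\mathcal K(f(z),g(z))$ is invertible for all $|z|\ge1$.

Appendix B shows that a trap exists whenever $f\ne g$. It also shows that a trap of degree less than $L$ in each variable yields an $L$-layer counterexample.

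## 4 Results for the PipeGCN Variants

Table 1 applies Corollary 3.3. Its fifth row shows that making the gradients entirely fresh *destroys* the guarantee.

**Table 1:** Saddle avoidance of pipelined training, for a decay rate $\gamma\in(0,1)$.

| Method | $f$ | $g$ | Avoids strict saddles on all GCNs |
|---|---|---|---|
| PipeGCN | $E_0$ | $E_0$ | **Yes** |
| PipeGCN-GF | $E_\gamma$ | $E_\gamma$ | **Yes** |
| PipeGCN-F | $E_\gamma$ | $E_0$ | No |
| PipeGCN-G | $E_0$ | $E_\gamma$ | No |
| Stale features, fresh gradients | $E_0$ | $1$ | No |
| Deeper pipeline | $z^{-i}$ | $z^{-j}$ | If and only if $i=j$ |

For the smoothing variants, two layers suffice.

**Proposition 4.1.** *For gradient descent with $f=E_{\gamma_f}$, $g=E_{\gamma_g}$ and $\gamma_f\ne\gamma_g$, there are traps of degree at most one in each variable with $\eta\|\mathcal K(1,1)\|$ arbitrarily small.*

*Proof.* Put $s=z-1$, $a=1-\gamma_f$ and $b=1-\gamma_g$, so that $f-1=-s/(s+a)$ and $g-1=-s/(s+b)$. For symmetric $Q_0,Q_1$ and arbitrary $N$, let

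$$\eta\mathcal K(x,y)=Q_0+(x-1)N+(y-1)N^\top+(x-1)(y-1)Q_1.$$

This satisfies condition 1. Multiplying $sI+\eta\mathcal K(f,g)$ by $(s+a)(s+b)$ gives $s^3I+s^2C_2+sC_1+C_0$, where

$$
\begin{aligned}
C_0&=abQ_0,\\
C_1&=abI+(a+b)Q_0-bN-aN^\top,\\
C_2&=(a+b)I+Q_0-N-N^\top+Q_1.
\end{aligned}
$$

Since $a,b>0$ and $a\ne b$, the map $N\mapsto bN+aN^\top$ is bijective. We can therefore prescribe any symmetric $C_0,C_2$ and *any* $C_1$.

The cubic $(s+1)^3+8s$ has a root $-\varrho\in(-1,0)$, so it equals $(s+\varrho)p_0(s)$ with $p_0(0)=1/\varrho$. Also $(s+1)^3-8s=(s-1)(s^2+4s-1)$. Hence the monic cubics

$$p_1=(s-1)p_0,\qquad p_2=(s+\varrho)(s^2+4s-1)$$

are negative at $0$ and satisfy $p_1p_2=(s+1)^6-64s^2$. For $\lambda\in(0,1]$, prescribe

$$s^3I+s^2C_2+sC_1+C_0=\begin{pmatrix}\lambda^3p_1(s/\lambda)&8\lambda^2s\\-8\lambda^2s&\lambda^3p_2(s/\lambda)\end{pmatrix}.$$

The determinant is $(s+\lambda)^6$, which vanishes only at $z=1-\lambda$. Finally, $\eta\mathcal K(1,1)=C_0/(ab)$ is negative definite and of order $\lambda^3$. ∎

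By Lemma B.3, the resulting GCN has two layers, three weights and at most 120 nodes.

**Scope.** The counterexamples are worst-case constructions that depend on the learning rate. They do not conflict with the good benchmark accuracy reported for PipeGCN-F and PipeGCN-G, and we run no experiments. Both theorems assume a twice differentiable activation and no dropout. Theorem 3.1 excludes strict saddles as limits but does not assert that training converges.

## 5 Conclusion

Stale features and stale feature gradients should be designed as a pair. Among averaging filters, treating them identically is necessary and sufficient for avoiding strict saddles on all GCNs. The guarantee holds at every learning rate and requires no extra communication. We leave open whether two layers suffice for every mismatched pair, and whether the converse extends to filters with negative coefficients.

## A Avoidance Proof

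We first bound the error of linearizing the pipeline. We then prove reciprocity, and finally show that perturbations which keep training near a saddle form a null set.

### A.1 Notations and Assumptions

**Assumption A.1.** *The functions $\sigma$ and $\mathrm{Loss}$ are $C^2$.*

**Assumption A.2.** *For some $\bar\gamma\in(0,1)$, the matrices $F_k^{(\ell)}$ and $B_k^{(\ell)}$ are $\mathcal O(\bar\gamma^k)$.*

We enlarge $\bar\gamma$ so that $\beta_1,\sqrt{\beta_2}\le\bar\gamma$. Any weight sequence, whether or not it obeys the update rule, determines all signals in (1) and the optimizer signals $V,S,U$. Let $Y_t$ collect these signals together with $\theta_t$. For a critical point $\theta^*$, let $Y(\theta^*)$ collect their values under ordinary backpropagation, with $G=V=S=U=0$.

For a sequence $x$ and $r>\bar\gamma$, define

$$\|x\|_{r,n}^2=\sum_{t=0}^nr^{-2t}\|x_t\|^2,\qquad \|x\|_r=\|x\|_{r,\infty},\qquad \hat x(z)=\sum_{t\ge0}x_tz^{-t}.$$

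By Young's inequality, each convolution in (1) and (3) is bounded in $\|\cdot\|_{r,n}$, uniformly in $n$.

Linearizing (1) at $Y(\theta^*)$ and transforming gives the following equations. Undotted symbols are equilibrium values, and the layer index is $\ell$ where omitted:

$$
\begin{aligned}
\dot A&=F(z)\dot H^{(\ell-1)}, & \dot Z&=\dot AW+A\dot W, & \dot H&=\sigma'(Z)\circ\dot Z,\\
\dot M&=\dot J\circ\sigma'(Z)+J\circ\sigma''(Z)\circ\dot Z, & \dot D&=\dot MW^\top+M\dot W^\top, & \dot J^{(\ell-1)}&=B(z)^\top\dot D,
\end{aligned}\tag{5}
$$

with $\dot H^{(0)}=0$, $\dot J^{(L)}=\nabla^2\mathrm{Loss}\,\dot H^{(L)}$ and $\dot G=\dot A^\top M+A^\top\dot M$.

Let $\mathcal H(z)$ be the matrix of $\dot\theta\mapsto\dot G$. It is holomorphic for $|z|>\bar\gamma$ and at infinity, and it is real for real $z$. Since $F(1)=B(1)=P$, we have $\mathcal H(1)=\nabla^2\mathcal L(\theta^*)$. Let $K$ be the causal convolution kernel with transform $q(z)\mathcal H(z)$.

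### A.2 Bounded Signals and Linearization Error

**Lemma A.1.** *Let $\theta^*$ be critical.*

*(a) If $\theta_t\to\theta^*$, then $Y_t\to Y(\theta^*)$.*

*(b) For each $\delta>0$ there are $\delta'>0$ and $T$ such that, for every $n$, the bound $\|\theta_t-\theta^*\|\le\delta'$ on $0\le t\le n$ implies $\|Y_t-Y(\theta^*)\|\le\delta$ on $T\le t\le n$.*

*Proof.* Induct over the signals in the order in which they are computed. Each comes from earlier ones by a continuous map or a convolution with a summable kernel. Adam fits this description because $S^2$ is a convolution of $G^2$ and its bias corrections converge. In particular, bounded weights give bounded signals.

Continuous maps preserve both claims. For a convolution with kernel $F_k$, suppose its input is always within $C$ of equilibrium, and within $\delta_1$ from time $T_1$ on. Its output at time $t$ is then within

$$\delta_1\sum_k\|F_k\|+C\sum_{k>t-T_1}\|F_k\|$$

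of equilibrium. So convolutions also preserve both claims. ∎

**Lemma A.2.** *Fix a critical point $\theta^*$, $r>\bar\gamma$ and $\varepsilon>0$. There are $\delta>0$, $T_0$, and constants $C_T$ for $T\ge T_0$ with the following property. Suppose two weight sequences have signals $Y_t,Y_t'$ within $\delta$ of $Y(\theta^*)$ for $T\le t\le n$. Put $w=\theta-\theta'$ and $e=U-U'-K*w$. Then*

$$\|e\|_{r,n}\le\varepsilon\|w\|_{r,n}+C_T\max_{t<T}\|Y_t-Y'_t\|.$$

*Proof.* Write $\Gamma$ for the maximum on the right. We show by induction that the difference of each signal in (1) equals its linear response to $w$, plus an error of norm at most $o(1)\|w\|_{r,n}+C_T\Gamma$. Here $o(1)\to0$ as $\delta\to0$ and $T_0\to\infty$, uniformly in $n$ and $T\ge T_0$. The linear responses have norm $\mathcal O(\|w\|_{r,n})$.

Convolutions are linear and bounded, so they preserve the claim. Every other step of (1) is a $C^1$ map $y_t=\psi(x_t)$. Its residual

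$$y_t-y_t'-D\psi(x^*)(x_t-x_t')$$

is $o(1)\|x_t-x_t'\|$ for $t\ge T$, by the mean value theorem. For $t<T$ it is $\mathcal O(\Gamma)$. This proves the claim for $G$, hence for $V$, and hence for $U=\eta V$.

For Adam, each coordinate of $S_t$ is a weighted Euclidean norm of past gradients. The triangle inequality gives

$$\|S-S'\|_{r,n}^2\le(1-\beta_2)\sum_{k\ge0}(\beta_2/r^2)^k\,\|G-G'\|_{r,n}^2.$$

For $t\ge T$, the derivative of $(V_t,S_t)\mapsto U_t$ is within $o(1)$ of $(\alpha I,0)$ on the region in question. So $U-U'=\alpha(V-V')$, up to an error of the allowed size. ∎

### A.3 Reciprocity

All inner products below are bilinear, without complex conjugation.

**Lemma A.3.** *Let $\dot A,\dot Z,\dot H$ solve the first line of (5) for $\dot\theta$. Let $\tilde A,\tilde Z,\tilde H$ solve it for $\tilde\theta$, with $B(z)$ in place of $F(z)$. Then*

$$
\begin{aligned}
\langle\tilde\theta,\mathcal H(z)\dot\theta\rangle={}&\nabla^2\mathrm{Loss}[\tilde H^{(L)},\dot H^{(L)}]+\sum_\ell\big\langle J^{(\ell)}\circ\sigma''(Z^{(\ell)}),\,\tilde Z^{(\ell)}\circ\dot Z^{(\ell)}\big\rangle\\
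&+\sum_\ell\big\langle M^{(\ell)},\,\dot A^{(\ell)}\tilde W^{(\ell)}+\tilde A^{(\ell)}\dot W^{(\ell)}\big\rangle.
\end{aligned}\tag{6}
$$

*In particular, $\mathcal H(z)=\mathcal H(z)^\top$ for a matched pipeline.*

*Proof.* In layer $\ell$, use $A\tilde W=\tilde Z-\tilde AW$ to write

$$\langle\tilde W,\dot G\rangle=\langle M,\dot A\tilde W\rangle+\langle\dot M,\tilde Z\rangle-\langle\dot M,\tilde AW\rangle.$$

By (5) and $\tilde A=B(z)\tilde H^{(\ell-1)}$,

$$
\begin{aligned}
\langle\dot M,\tilde Z\rangle&=\langle\dot J^{(\ell)},\tilde H^{(\ell)}\rangle+\langle J\circ\sigma''(Z),\tilde Z\circ\dot Z\rangle,\\
\langle\dot M,\tilde AW\rangle&=\langle\dot D-M\dot W^\top,\tilde A\rangle=\langle\dot J^{(\ell-1)},\tilde H^{(\ell-1)}\rangle-\langle M,\tilde A\dot W\rangle.
\end{aligned}
$$

Sum over $\ell$. The terms $\langle\dot J,\tilde H\rangle$ telescope and $\tilde H^{(0)}=0$, which gives (6). If $F=B$, the right side is symmetric in $\dot\theta$ and $\tilde\theta$. ∎

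**Corollary A.4.** *If the pipeline is matched and $\nabla^2\mathcal L(\theta^*)$ has $k$ negative eigenvalues, then $\sum_{z\in(1,\infty)}\dim\ker\Delta(z)\ge k$.*

*Proof.* For real $z\ge1$, the matrix $\Delta(z)$ is real symmetric, so its ordered eigenvalues are continuous in $z$. The lowest $k$ are negative at $z=1$, where $\Delta(1)=\alpha\nabla^2\mathcal L(\theta^*)$. All are positive for large $z$, since $\Delta(z)/z\to I$. Each of the lowest $k$ therefore vanishes somewhere in $(1,\infty)$. ∎

### A.4 Proof of the Avoidance Theorem

**Theorem A.5 (Avoidance, formal).** *Consider a matched pipeline under Assumptions A.1 and A.2, with any optimizer of Section 3.1, any $\eta>0$ and any $\theta_0$. Suppose the $\xi_t$ are independent and infinitely many of them have Lebesgue densities. Then the probability that $\theta_t$ converges to a strict saddle is zero.*

*Proof.* Fix a strict saddle $\theta^*$. By Corollary A.4 there are $z_0>1$ and a real unit vector $v$ with $v^\top\Delta(z_0)=0$. The zeros of $\det\Delta$ are isolated, so we can choose $R\in(1,z_0)$ with no zero on $|z|=R$. Put

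$$C_1=\max_{|z|=R}\|\Delta(z)^{-1}\|,\qquad C_2=(1-R^2/z_0^2)^{-1/2}.$$

Choose $\varepsilon\le1/(2C_1)$ with $2C_1C_2R\varepsilon<z_0$. Take $\delta$ and $T_0$ from Lemma A.2 with $r=R$. For $T>T_0$, let $\mathcal E_T$ be the event that $\|Y_t-Y(\theta^*)\|\le\delta$ for all $t\ge T$.

Consider two runs in $\mathcal E_T$ whose perturbations agree, except that $\xi_{T-1}-\xi'_{T-1}$ may be a nonzero multiple of $v$. Their signals agree before time $T$. Shift time by $T$. The weight difference $w$ is bounded, $w_0$ is parallel to $v$, and

$$w_{t+1}=w_t-(K*w)_t-e_t,\qquad\|e\|_R\le\varepsilon\|w\|_R.$$

For $|z|\ge R$, this transforms to

$$\Delta(z)\hat w(z)=zw_0-\hat e(z).\tag{7}$$

Parseval's identity on $|z|=R$ gives $\|w\|_R\le C_1(R\|w_0\|+\varepsilon\|w\|_R)$, so $\|w\|_R\le2C_1R\|w_0\|$. Now evaluate (7) at $z_0$, multiply by $v^\top$, and apply Cauchy–Schwarz:

$$z_0\|w_0\|=|v^\top\hat e(z_0)|\le C_2\|e\|_R\le2C_1C_2R\varepsilon\|w_0\|.$$

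Hence $w_0=0$.

Thus, once all other perturbations are fixed, the values of $\xi_{T-1}$ that lead to $\mathcal E_T$ form a Borel set meeting each line parallel to $v$ at most once. Such a set is Lebesgue null. By independence, $\Pr(\mathcal E_T)=0$ whenever $\xi_{T-1}$ has a density.

Finally, the open balls of radius $\delta(\theta^*)$ around $Y(\theta^*)$ cover the equilibria of all strict saddles. Choose a countable subcover. If $\theta_t$ converges to a strict saddle, Lemma A.1(a) shows that $Y_t$ eventually stays in one of the chosen balls. The run then lies in one of countably many null events. ∎

## B Trapping Proof

We construct a trap for each $f\ne g$, realize it in a GCN, and then prove convergence of the nonlinear iteration from a cold start.

### B.1 Existence of Traps

**Lemma B.1.** *For every integer $j\ge1$ there are real polynomials $a,b$ with $a(1)<0$ such that $h(w)=a(w)+i(1-w)^jb(w)$ satisfies*

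$$s+h(e^{-s})\ne0\qquad\text{whenever }\operatorname{Re}s\ge0.$$

*Proof.* A zero $s$ would give $we^{-h(w)}=1$ at $w=e^{-s}$. It therefore suffices that $we^{-h(w)}\ne1$ on the closed unit disk, and this condition is open in the uniform norm.

The function $(1-e^{i\pi w})/w$ is holomorphic and has no zeros in $|w|<2$, and it equals $2$ at $w=1$. Let $h_0$ be minus its logarithm, with $h_0(1)=-\log2$. Then

$$we^{-h_0(w)}=1-e^{i\pi w}\ne1.$$

It remains to approximate $h_0$ uniformly by a polynomial of the required form.

Write $h_0=a_0+ib_0$, where $a_0,b_0$ have real Taylor coefficients. Then $a_0(1)=-\log2$ and $b_0(1)=0$. Approximate $a_0$ and $b_0/(1-w)$ by Taylor polynomials $a$ and $b_1$. Let

$$e_N(w)=1-\tfrac1N(1+w+\dots+w^{N-1}).$$

Then $e_N(1)=0$, and on the closed disk $|e_N|\le2$ and $|(1-w)(1-e_N)|\le2/N$. Hence $(1-w)b_1e_N^j$ is divisible by $(1-w)^j$ and differs from $(1-w)b_1$ by at most $2^{j+1}\|b_1\|_\infty/N$. Take $N$ large. ∎

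**Lemma B.2.** *Any two distinct averaging filters have traps with $\alpha\|\mathcal K(1,1)\|$ arbitrarily small.*

*Proof.* Let $\mu=(f+g)/2=\sum_k\mu_kz^{-k}$. Since $f\ne g$, we have $\mu_0<1$ and $\tau:=-\mu'(1)>0$. Also $|\mu(z)|\le1$ for $|z|\ge1$. Let $j\ge1$ be the order of the zero of $f-g$ at $z=1$, and set

$$\phi=\frac{f-g}{(1-\mu)^j}.$$

The singularity at $1$ is removable, and $\phi(1)$ is real and nonzero.

We claim that $\phi$ is bounded on $|z|\ge1$. If $\mu(\zeta)=1$ with $|\zeta|\ge1$, then $\zeta^k=1$ whenever $\mu_k>0$. So $f$ and $g$ are invariant under $z\mapsto\zeta z$, and the singularity at $\zeta$ is removable too. As $\mu(\infty)=\mu_0<1$, the claim follows by compactness.

Take $a,b$ from Lemma B.1. With $m=(x+y)/2$, define

$$\mathcal K_k(x,y)=\frac1{\alpha k\tau}\left[a(m^k)I+\frac{x-y}{\phi(1)}\,(1+m+\dots+m^{k-1})^j\,b(m^k)\begin{pmatrix}0&-1\\1&0\end{pmatrix}\right].$$

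Condition 1 holds by inspection. Condition 2 holds because $\alpha\mathcal K_k(1,1)=a(1)I/(k\tau)$, and this matrix tends to zero as $k\to\infty$.

The determinant in condition 3 is $\chi_k(z)\overline{\chi_k(\bar z)}$, where, with $w=\mu(z)^k$,

$$\chi_k(z)=z-1+\frac{q(z)}{\alpha k\tau}\left[a(w)+i\,\frac{\phi(z)}{\phi(1)}\,(1-w)^jb(w)\right].$$

Suppose $\chi_k(z_k)=0$ with $|z_k|\ge1$ for infinitely many $k$. Both $q$ and the bracket are bounded uniformly in $k$, so $s_k=k\tau(z_k-1)$ is bounded. Along a subsequence $s_k\to s$, and $|z_k|\ge1$ forces $\operatorname{Re}s\ge0$.

Now $\mu(z_k)=1-s_k/k+\mathcal O(k^{-2})$, so $w\to e^{-s}$. Also $q(z_k)\to\alpha$ and $\phi(z_k)\to\phi(1)$. Passing to the limit in $k\tau\chi_k(z_k)=0$ gives $s+h(e^{-s})=0$, which contradicts Lemma B.1. So $\mathcal K_k$ is a trap for all large $k$. ∎

### B.2 Realizing a Trap in a GCN

**Assumption B.1.** *The activation is $C^2$, with $\sigma(0)=0$ and $\sigma'(0)\sigma''(0)\ne0$.*

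SiLU and GELU satisfy this. We use the usual matrix $P$, the symmetrically normalized adjacency matrix with self-loops. The loss is $\frac12\sum_v(H^{(L)}_v-y_v)^2$, summed over labeled nodes.

The network has two input features and width one in every layer. Write $\theta=(u,\omega)$, where $u=W^{(1)}\in\mathbb R^2$ and $\omega=(W^{(2)},\dots,W^{(L)})$. Let $\theta^*=(0,\mathbf 1)$, and let $\mathcal H_u$ be the $uu$-block of $\mathcal H$ at $\theta^*$.

**Lemma B.3.** *Let $\mathcal K$ satisfy condition 1 and have degree less than $L$ in each variable, where $L\ge2$. There are a union of paths, a two-way partition, and features and labels depending on a parameter $\nu>0$, such that:*

*(a) Every $(0,\omega)$ is critical, and any weight sequence with $u_t\equiv0$ gives $U_t\equiv0$.*

*(b) $\mathcal H_u(z)=\mathcal K(f(z),g(z))+\mathcal O(\nu^2)$, uniformly on $|z|\ge1$.*

*For $L=2$, at most 120 nodes are needed.*

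*Proof.* A *gadget* is specified by $i,j\in\{0,\dots,L-1\}$, vectors $c,d\in\mathbb R^2$ and a scalar $\kappa$. It consists of four paths with $2L+1$ nodes each, indexed by signs $s,s'\in\{\pm1\}$.

The two ends of path $(s,s')$ have features $s\nu c$ and $s'\nu d$, and all other features are zero. Only the center is labeled, with label $\kappa ss'/\nu^2$. The four paths are partitioned identically. The two outermost edges are uncut, the arm carrying $c$ has $i$ cut edges, and the arm carrying $d$ has $j$.

(a) If $u_t\equiv0$, then $Z^{(\ell)}_t=H^{(\ell)}_t=0$ for all $\ell\ge1$, so $G_t^{(\ell)}=0$ for $\ell\ge2$. The paths $(s,s')$ and $(-s,-s')$ have equal backward signals and opposite $A_t^{(1)}$, so their contributions to $G_t^{(1)}$ cancel. Thus $G_t\equiv0$ and $U_t\equiv0$. The same argument applies to ordinary backpropagation, so $(0,\omega)$ is critical.

(b) Apply (6) with $\dot\theta=(\dot u,0)$ and $\tilde\theta=(\tilde u,0)$. The first term is $\mathcal O(\nu^2)$, since $|f|,|g|\le1$. The third vanishes, since $\dot A^{(1)}=\tilde A^{(1)}=0$ and only the first layer's weights vary.

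Consider the second term. The signal $J^{(\ell)}$ is proportional to $ss'$ and supported within distance $L-\ell$ of the center. The response of $\dot Z^{(\ell)}$ or $\tilde Z^{(\ell)}$ to the feature at one end is supported within distance $\ell$ of that end. For $\ell<L$, a contributing node therefore sees only one end. Its contribution depends on the signs only through the factor $ss'$, and sums to zero over the four paths.

For $\ell=L$, only the center contributes, and it is reached from each end by exactly one walk of length $L$. There,

$$\dot Z^{(L)}=p\nu\,(sf^ic+s'f^jd)^\top\dot u,\qquad \tilde Z^{(L)}=p\nu\,(sg^ic+s'g^jd)^\top\tilde u,$$

where $p\neq0$ is $\sigma'(0)^{L-1}$ times the product of the entries of $P$ along an arm. Since $J^{(L)}=-\kappa ss'/\nu^2$ at the center, summing over signs shows that the gadget contributes

$$-4\kappa\,\sigma''(0)\,p^2\left(g^if^j\,cd^\top+g^jf^i\,dc^\top\right)+\mathcal O(\nu^2)$$

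to $\mathcal H_u$.

Condition 1 says that $\mathcal K=\sum_{i,j} N_{ij}y^ix^j$ with $N_{ji}=N_{ij}^\top$. For $i<j$, split $N_{ij}$ into two matrices of rank at most one. For $i=j$, use its spectral decomposition. Two gadgets thus suffice for each pair $i\le j$, and their disjoint union proves (b). For $L=2$, this uses six gadgets of 20 nodes each. ∎

### B.3 Proof of the Trapping Theorem

**Theorem B.4 (Trapping, formal).** *Let $f\ne g$ be averaging filters and let $\sigma$ satisfy Assumption B.1. Fix any optimizer of Section 3.1, its hyperparameters, and $\kappa_0>0$. There are a GCN as in Section B.2 and constants $\delta>0$, $r\in(0,1)$ with the following property. If*

$$\|\theta_0-\theta^*\|\le\delta\qquad\text{and}\qquad\|\xi_t\|\le\delta r^{2t}\ \text{ for all }t,$$

*then training with (1)–(3) converges geometrically to a point $\theta_\infty=(0,\omega_\infty)$. This point is a local maximum of $\mathcal L$, non-strict along $\omega$. Its Hessian has two negative eigenvalues and satisfies $\alpha\|\nabla^2\mathcal L(\theta_\infty)\|<\kappa_0$.*

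*In the setting of Proposition 4.1, one can take $L=2$ and at most 120 nodes.*

*Proof.* Take a trap with $\alpha\|\mathcal K(1,1)\|<\kappa_0$ from Lemma B.2 or Proposition 4.1, and realize it by Lemma B.3. Put $\Delta_u=(z-1)I+q\mathcal H_u$.

*Linear stability.* The matrix $z^{-1}[(z-1)I+q\mathcal K(f,g)]$ is invertible on the compact set $\{|z|\ge1\}\cup\{\infty\}$. For small $\nu$, so is $\Delta_u(z)/z$. Moreover, $\mathcal H_u(1)$ is then negative definite, with $\alpha\|\mathcal H_u(1)\|<\kappa_0$. Fix such a $\nu$.

By continuity, there is $r\in(\bar\gamma,1)$ such that $z\Delta_u(z)^{-1}$ is holomorphic and bounded on $|z|\ge r$. Let $K_u$ be the $uu$-block of $K$. By Parseval's identity, any solution of $u_{t+1}=u_t-(K_u*u)_t+\pi_t$ for $0\le t\le n$ satisfies

$$\|u\|_{r,n+1}\le C_1\big(\|u_0\|+\|\pi\|_{r,n}\big),\tag{8}$$

with $C_1$ independent of $n$.

*Choice of constants.* Apply Lemma A.2 with $\varepsilon=1/(2C_1)$. Lemma A.1(b) then gives $\delta'>0$ and $T\ge T_0$ such that Lemma A.2 applies to any two weight sequences that stay within $\delta'$ of $\theta^*$ up to time $n\ge T$. Shrink $\delta'$ so that, throughout this ball, $\nabla^2_{uu}\mathcal L$ is negative definite and $\alpha\|\nabla^2_{uu}\mathcal L\|<\kappa_0$.

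Compare the actual run $\theta_t=(u_t,\omega_t)$ with the sequence $\theta_t'=(0,\omega_t)$. By Lemma B.3(a), $U'\equiv0$. Define

$$\Lambda=\|u_0\|+\|\xi\|_r+C_T\max_{t<T}\|Y_t-Y_t'\|.$$

The unperturbed run from $\theta^*$ is constant, again by Lemma B.3(a). By continuity over finitely many steps, both $\Lambda$ and $\max_{t\le T}\|\theta_t-\theta^*\|$ tend to zero with $\delta$, uniformly over the admissible $\theta_0$ and $\xi$.

*Induction.* Suppose the run stays within $\delta'$ of $\theta^*$ up to time $n\ge T$. Then so does $\theta'$. Lemma A.2 gives $U=K*(u,0)+e$, and (8) applies with $\pi$ equal to the $u$-component of $\xi-e$. Hence

$$\|u\|_{r,n+1}\le C_1\Lambda+\tfrac12\|u\|_{r,n}.$$

It follows that $\|u\|_{r,n+1}\le2C_1\Lambda$ and $\|U\|_{r,n}\le C_2\Lambda$, with $C_2$ independent of $n$. By Cauchy–Schwarz,

$$\|\theta_{n+1}-\theta_0\|\le\sum_{t\le n}\big(\|U_t\|+\|\xi_t\|\big)\le\frac{(C_2+1)\Lambda}{\sqrt{1-r^2}}.$$

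For $\delta$ small enough, independently of $n$, this keeps $\theta_{n+1}$ in the ball. The bounds therefore hold for all $n$. In particular, $u_t$ and $U_t$ are $\mathcal O(r^t)$, so $\theta_t$ converges geometrically to some $(0,\omega_\infty)$ in the ball.

*The limit.* Every point $(0,\omega)$ is critical and has loss $\frac12\sum_vy_v^2$. Its Hessian is therefore $\nabla^2_{uu}\mathcal L\oplus0$. In the ball, the first block is negative definite and obeys the stated norm bound. Taylor's theorem in $u$ gives $\mathcal L(u,\omega)<\mathcal L(\theta_\infty)$ for all nearby $(u,\omega)$ with $u\ne0$. So $\theta_\infty$ is a local maximum with two negative Hessian eigenvalues. ∎

*Proof of Corollary 3.3.* If $f=g$, apply Theorem A.5. If $f\ne g$, use the network of Theorem B.4, start at $\theta^*$, and draw the $\xi_t$ independently and uniformly from the balls of radius $\delta r^{2t}$. These perturbations satisfy the hypothesis of Theorem A.5, yet training converges to a strict saddle with probability one. ∎
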